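\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\fm}{\mathfrak m}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\relint}{relint}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Rational points in families of spectrahedra,\\
SOS decompositions and Hilbert's tenth problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
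\maketitle

\begin{abstract}
Let $F\in\Z[x_1,\ldots,x_n]$. We construct rational symmetric matrices
$A_1,\ldots,A_{n+2}$ such that, for $b\in\Q^{n+2}$, the system
$M\succeq0$, $\tr M=1$, $\langle A_i,M\rangle=b_i$ has a real solution but no
rational one exactly when $b=(\xi,0,0)$ with $\|\xi\|=1$ and $F(\xi)=0$.
An algorithm of Safey El Din and Zhi decides rational solvability for any one
$b$. In contrast, deciding it for all feasible rational $b$ at once is at
least as hard as Hilbert's tenth problem over $\Q$, whose undecidability was
announced in 2026. The same lower bound holds for deciding whether every
element of a finite-dimensional $\Q$-algebra that is a sum of squares (SOS)
over $\R$ is an SOS over $\Q$. We also construct linear spaces of ternary
forms, and of quartic forms, in which the rational forms that are SOS over
$\R$ but not over $\Q$ correspond, up to scaling, to the rational zeros of $F$.
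Independently of the 2026 results, it follows that for ternary forms of a
certain fixed degree, no algorithm decides whether an affine family with $12$
integer parameters contains such a form.
\end{abstract}

\noindent\textbf{Keywords:} rational sums of squares, semidefinite programming,
convex semi-algebraic sets, undecidability.

\section{Introduction}

\paragraph*{Motivation and problem statement.}
Let $\cR$ be a commutative $\Q$-algebra. We call $f\in\cR$ \emph{exceptional}
if it is a sum of squares (SOS) in $\cR\otimes\R$ but not in $\cR$. Sturmfels
asked whether polynomial rings are free of exceptional elements. With this
question in mind, Safey El Din and Zhi \cite{SZ} gave an algorithm which
decides whether a convex semi-algebraic set has a rational point. Applied to
the positive semidefinite Gram matrices of $f$, it tells whether $f$ is an SOS
over $\Q$, in polynomial time when the degree and the number of variables are
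fixed.

The algorithm treats one polynomial, whereas the question concerns all of
them. Once the degree and the number of variables are chosen, the Gram
matrices of $f$ are the solutions of linear equations
$\langle A_i,M\rangle=b_i$ in which only the right-hand side depends on $f$.
Here $\langle A,M\rangle=\tr(AM)$. Sturmfels' question for that format is thus
an instance of the following problem.

\begin{problem}\label{pb}
Given rational symmetric matrices $A_0,\ldots,A_r$, decide whether, for every
$b\in\Q^{r+1}$, the system $M\succeq0$, $\langle A_i,M\rangle=b_i$
$(0\le i\le r)$ has a rational solution as soon as it has a real one.
\end{problem}

For linear programs the corresponding property always holds, and its integer
analogue leads to total unimodularity \cite{HK}. The formula defining the
convex set in \cite{SZ} may contain any number of blocks of \emph{real}
quantifiers. Problem~\ref{pb} asks whether one universal block of
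\emph{rational} variables can be put in front. We show that this extension
already contains all Diophantine equations over $\Q$.

\paragraph*{Main results.}
It is enough to use systems with $A_0=I$, whose solution sets are compact. By
homogeneity we may then take $b_0=1$. For a tuple $A=(A_1,\ldots,A_r)$ of
rational symmetric matrices and $b\in\R^r$, put
\[
\cS_A(b)=\{M\succeq0:\ \tr M=1,\ \langle A_i,M\rangle=b_i\ (1\le i\le r)\}.
\]
A vector $b\in\Q^r$ is \emph{exceptional} for $A$ if $\cS_A(b)$ is non-empty
and contains no rational matrix. Throughout, $n\geq1$ and $\|\cdot\|$ is the
Euclidean norm.

\begin{theorem}\label{thm:main}
Given $F\in\Z[x_1,\ldots,x_n]$, one can compute a tuple $A$ of $n+2$ rational
symmetric matrices whose set of exceptional vectors is
\[
\{(\xi,0,0):\ \xi\in\Q^n,\ \|\xi\|=1,\ F(\xi)=0\}.
\]
\end{theorem}

Write $\mathrm{H10}_l(\Q)$ for the problem of deciding whether an integer
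polynomial in $l$ unknowns has a rational zero.

\begin{corollary}\label{cor:main}
For every $l\ge1$, $\mathrm{H10}_l(\Q)$ many-one reduces, uniformly in $l$, to
each of the following problems.
\begin{enumerate}
\item[(a)] Decide whether a given tuple of $l+7$ rational symmetric matrices
has an exceptional vector.
\item[(b)] Decide whether a given finite-dimensional local $\Q$-algebra
$(\cR,\fm)$, with $\cR/\fm=\Q$, $\fm^3=0$ and $\dim\fm^2\le l+8$, has an
exceptional element.
\end{enumerate}
\end{corollary}

According to the recent preprints \cite{OAI,BB}, Hilbert's tenth problem over
$\Q$ is undecidable, and according to \cite{Sun26} so is
$\mathrm{H10}_{27}(\Q)$. Granting these results, Problem~\ref{pb} is
undecidable for $A_0=I$ and $r=34$, and Sturmfels' question is undecidable for
finite-dimensional algebras.

The second theorem concerns polynomial rings themselves.

\begin{theorem}\label{thm:forms}
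Given $F\in\Z[x_1,\ldots,x_n]$ and an integer $d\ge\max(1,\deg F)$, one can
compute linearly independent ternary forms $f_0,\ldots,f_{n+1}$ with integer
coefficients, of a common degree depending only on $n$ and $d$, with the
following property. The exceptional forms in their $\Q$-span are exactly the
positive rational multiples of the forms
\[
f_0+a_1f_1+\cdots+a_nf_n+\|a\|^2f_{n+1},\qquad a\in\Q^n,\quad F(a)=0 .
\]
The same holds with quartic forms, in a number of variables depending only on
$n$ and $d$.
\end{theorem}

Three variables and degree four are both minimal, since binary forms and
quadratic forms are never exceptional. The next consequence does not use
\cite{OAI,BB,Sun26}.

\begin{corollary}\label{cor:forms}
There is an integer $D$ such that no algorithm decides, given ternary forms
$f_0,\ldots,f_{12}$ of degree $D$ with integer coefficients, whether
$f_0+t_1f_1+\cdots+t_{12}f_{12}$ is exceptional for some $t\in\Z^{12}$. When
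such a $t$ exists, the least possible $\|t\|$ has no computable bound in terms
of the bit length of the $f_i$. Both statements also hold for quartic forms in
a certain fixed number of variables.
\end{corollary}

Each single member of these families is tested in polynomial time by
\cite{SZ}. On the positive side, we observe in Proposition~\ref{prop:pencil}
that this algorithm does extend to families with one rational parameter. We do
not know the least number of parameters for which decidability fails.

The main difficulty in Theorem~\ref{thm:main} is that $b$ is unrestricted, so
that unwanted exceptional vectors must be excluded from the whole boundary of
the set of feasible $b$. We interpolate between two convex bodies that touch
only above the zeros of $F$, with an algebraic weight of large degree. The
resulting body is still described by rational matrices, and its boundary has no
rational point away from the contact locus.

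\paragraph*{Prior works.}
A polynomial with a positive definite Gram matrix is not exceptional
\cite{Hil,PP}, nor is an SOS over a totally real number field \cite{Hil}.
Scheiderer \cite{Sch} found the first exceptional forms and described all
exceptional ternary quartics; his example is an ingredient of
Theorem~\ref{thm:forms}. Further examples, among them strictly positive ones,
are studied in \cite{Lap1,CS,Lap2}. Naldi and Sinn \cite{NS} give an infeasible
semidefinite program without a rational infeasibility certificate. Reduced
finite-dimensional algebras have no exceptional element; see Baldi, Krick and
Mourrain \cite{BKM}, who also give sufficient conditions for rational
certificates in the non-reduced case. These works provide examples and
sufficient conditions. We know of no earlier universality or undecidability
result for exceptional forms or vectors in the above sense. For integer points
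of polyhedra, quantifier alternation is decidable, and its complexity in fixed
dimension is studied in \cite{Kan,NP}.

Several of our tools are borrowed. Ruling out rational Gram matrices by
confining their columns to an irrational subspace is the mechanism behind
\cite{Sch,Lap1}. The recursion in \cite{SZ} uses the fact that a rational
relation of small degree satisfied by an algebraic number of larger degree
holds identically; we use it in Lemma~\ref{lem:boundary}. Kronecker sums are
used to add largest eigenvalues in \cite{NPS}, and the inclusion of a ball in a
spectrahedron is a source of NP-hardness in \cite{BN}. Hatami and Norine
\cite{HN} encode Diophantine equations in the contact points of a region with
a convex curve. Restricting the summands of an SOS by real zeros, as in
Lemma~\ref{lem:ternary}, goes back to Hilbert.

\paragraph*{Structure of the paper.}
Section~\ref{sec:prelim} collects the facts that we use.
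Section~\ref{sec:construction} describes the matrices of
Theorem~\ref{thm:main} and proves that theorem. Section~\ref{sec:decid} deals
with decidability for spectrahedra. Section~\ref{sec:sos} treats sums of
squares, first in finite-dimensional algebras and then in polynomial rings.

\section{Preliminaries}\label{sec:prelim}

\subsection{Feasible right-hand sides}

We identify a tuple $A=(A_1,\ldots,A_r)$ of symmetric matrices of order $m$
with the pencil $A(u)=\sum u_iA_i$. The set
$W(A)=\{b\in\R^r:\cS_A(b)\ne\emptyset\}$ is compact and convex. The largest
eigenvalue of a symmetric matrix is denoted by $\lmax$.

\begin{lemma}\label{lem:range}
Let $A$ be a tuple of rational symmetric matrices and let $b\in\R^r$.
\begin{enumerate}
\item[(a)] $b\in W(A)$ if and only if $\langle u,b\rangle\le\lmax A(u)$ for all
$u\in\R^r$. If $b$ is on the boundary of $W(A)$, equality holds for some unit
vector $u$.
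\item[(b)] If $\langle u,b\rangle=\lmax A(u)$ and $M\in\cS_A(b)$, the columns
of $M$ lie in the eigenspace of $A(u)$ for its largest eigenvalue.
\item[(c)] If $b$ is rational and interior to $W(A)$, then $\cS_A(b)$ contains
a rational matrix.
\end{enumerate}
\end{lemma}

\begin{proof}
The maximum of $\langle A(u),M\rangle$ over $M\succeq0$ with $\tr M=1$ is
$\lmax A(u)$. This is therefore the support function of $W(A)$, which gives
(a). In (b), the positive semidefinite matrices $\lmax(A(u))I-A(u)$ and $M$
have inner product zero, so their product is zero. For (c), let $b^\circ$ be
the vector with $I/m\in\cS_A(b^\circ)$. For small $\varepsilon>0$ we have
$b=\varepsilon b^\circ+(1-\varepsilon)b'$ with $b'\in W(A)$. Hence $\cS_A(b)$
contains a positive definite matrix. The linear equations of $\cS_A(b)$ are
rational, so their rational solutions are dense among the real ones, and one of
them is positive definite.
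\end{proof}

\subsection{Sums of squares and Diophantine equations}

Every non-negative rational number is a sum of four rational squares.
Consequently a positive semidefinite rational quadratic form is a sum of
squares of rational linear forms, and positive rational multiples of an
exceptional element are exceptional. By the density argument just used, a
rational polynomial with a positive definite real Gram matrix is an SOS over
$\Q$. We need two deeper results.

\begin{theorem}[{Scheiderer \cite[Theorem 2.1]{Sch}}]\label{thm:sch}
The following ternary quartic is exceptional:
\[
\psi=y_0^4+y_0y_1^3+y_1^4-3y_0^2y_1y_2-4y_0y_1^2y_2+2y_0^2y_2^2
+y_0y_2^3+y_1y_2^3+y_2^4 .
\]
\end{theorem}

The second is a refinement of the Davis--Putnam--Robinson--Matiyasevich
theorem.

\begin{theorem}[{Sun \cite[Theorem 1.1]{Sun21}}]\label{thm:sun}
For every recursively enumerable set $\mathcal N\subset\mathbb N$ there is
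$P\in\Z[x_0,\ldots,x_{11}]$ such that a natural number $j$ belongs to
$\mathcal N$ if and only if $P(j,x_1,\ldots,x_{11})$ has a zero in $\Z^{11}$.
\end{theorem}

In \cite{Sun21} there are eight integer unknowns and one non-negative integer
unknown. The version above follows on writing the latter as $x^2+y^2+z^2+z$.

\section{Construction and correctness}\label{sec:construction}

\subsection{Description of the construction}\label{sec:description}

Fix $d\ge\max(1,\deg F)$. Let $\cM$ be the set of monomials of degree at most
$d$ in $x_1,\ldots,x_n$, and write $F=\sum_{\mu\in\cM}F_\mu\mu$. For
$u\in\R^k$ let
\[
B_k(u)=\begin{pmatrix}0&u^T\\ u&0\end{pmatrix},
\]
a matrix of order $k+1$ with indices $0,\ldots,k$. If $u\neq0$, its largest
eigenvalue is $\|u\|$ and is simple, with eigenvector $(\|u\|,u)$. Vectors of
$\R^n\times\R^2$ are written $u=(x,w)$ when they are arguments of a pencil, and
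$b=(\xi,\omega)$ when they are right-hand sides.

\medskip\noindent{\sf BuildPencil}$(F)$.
\begin{enumerate}
\item\label{st:R} Let $E\subset\R^{n+1}\otimes\R^{\cM}$ be the space of vectors
$e=(e_{i,\mu})$ such that
\[
e_{i,\mu}=e_{0,x_i\mu}\quad(1\le i\le n,\ \deg\mu<d),\qquad
\sum_{\mu\in\cM}F_\mu e_{0,\mu}=0 .
\]
Let $\Pi$ be the orthogonal projector onto $E$, which is a rational matrix, and
put $R(x)=\Pi\,(B_n(x)\otimes I)\,\Pi$.
\item\label{st:G} Put
\[
U=\begin{pmatrix}1&1\\1&-1\end{pmatrix}\otimes I_2,\qquad
V=I_2\otimes\begin{pmatrix}1&2\\2&-1\end{pmatrix},\qquad
G_1=I-U+V,\qquad G_2=UG_1,
\]
and $H(u)=G(w)\otimes I_{n+3}+I_4\otimes B_{n+2}(u)$.
\item\label{st:qe} Put $\varphi_0(u)=\lmax R(x)$ and $\varphi_1(u)=\lmax H(u)$.
By quantifier elimination over $\R$ (see \cite{BPR}), compute a quantifier-free
formula $\Psi(b,t)$ with integer coefficients which is equivalent to
\begin{equation}\label{eq:Psi}
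\forall u\in\R^{n+2}\qquad
\langle u,b\rangle\le t\,\varphi_1(u)+(1-t)\,\varphi_0(u).
\end{equation}
Let $\delta$ bound the degrees in $t$ of the polynomials in $\Psi$.
\item\label{st:T} Choose a prime $p$ with $(p-1)/2>\max(\delta,4)$. Let $T$ be
the tridiagonal matrix of order $p-1$ with $1/2$ on the diagonal and $1/4$ on
the two neighbouring diagonals.
\item\label{st:A} Return the pencil
\[
A(u)=T\otimes H(u)\otimes I+(I-T)\otimes I\otimes R(x).
\]
\end{enumerate}

The matrices $U$ and $V$ commute, so $G_2$ is symmetric. The graph of $\lmax$
is semi-algebraic, so \eqref{eq:Psi} is a first-order formula. Thus all steps
are effective, and the output is a tuple of $n+2$ rational symmetric matrices.

The eigenvalues of $T$ are $\frac12+\frac12\cos(j\pi/p)$ for $1\le j\le p-1$.
They lie in the open interval $(0,1)$. The largest one,
\[
\tau=\tfrac12+\tfrac12\cos(\pi/p),
\]
has degree $(p-1)/2>\max(\delta,4)$ over $\Q$.

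\subsection{Proof of correctness}

We first examine the pencils $R$ and $G$. We then locate the rational points on
the boundary of $W(A)$, and finally decide which of them are exceptional.

\subsubsection*{The two auxiliary pencils.}

For $\xi\in\R^n$ put $e(\xi)=(1,\xi)\otimes(\mu(\xi))_{\mu\in\cM}$.

\begin{lemma}\label{lem:R}
Let $\xi\in\R^n$ be a unit vector. Then $\lmax R(\xi)\le1$, with equality if
and only if $F(\xi)=0$. In that case the eigenspace for the eigenvalue $1$ is
spanned by $e(\xi)$, and
\begin{equation}\label{eq:eRe}
e(\xi)^TR(x)\,e(\xi)=\langle x,\xi\rangle\,\|e(\xi)\|^2
\qquad\text{for all }x\in\R^n .
\end{equation}
\end{lemma}

\begin{proof}
For $e\ne0$ we have
\[
e^TR(\xi)e=(\Pi e)^T(B_n(\xi)\otimes I)(\Pi e)\le\|\Pi e\|^2\le\|e\|^2 .
\]
Both inequalities are equalities exactly when $e\in E$ and
$e=(1,\xi)\otimes v$ for some $v\in\R^{\cM}$. For such a tensor the first
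equations of $E$ read $\xi_iv_\mu=v_{x_i\mu}$. They say that $v$ is a multiple
of $(\mu(\xi))_\mu$. As $v\ne0$, the last equation then reads $F(\xi)=0$.
Finally, \eqref{eq:eRe} follows from $\Pi e(\xi)=e(\xi)$, from
$(1,\xi)^TB_n(x)(1,\xi)=2\langle x,\xi\rangle$ and from $\|(1,\xi)\|^2=2$.
\end{proof}

\begin{lemma}\label{lem:G}
The set $\Delta=W(G_1,G_2)$ is a triangle whose vertices have coordinates in
$\Q(\sqrt2,\sqrt5)$. One edge lies on the line $\omega_2=\sqrt2\,\omega_1$ and
has the origin in its relative interior. The matrix $\sqrt2\,G_1-G_2$ is
positive semidefinite, and its kernel is $\ker(U-\sqrt2\,I)$.
\end{lemma}

\begin{proof}
The matrices $U$ and $V$ have a common orthonormal eigenbasis, on which their
eigenvalues are the four pairs $(\alpha,\beta)=(\pm\sqrt2,\pm\sqrt5)$. Hence
$\Delta$ is the convex hull of the four points
$(1-\alpha+\beta)\,(1,\alpha)$. For $\alpha=\sqrt2$, the factors
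$1-\sqrt2\pm\sqrt5$ have opposite signs. For $\alpha=-\sqrt2$, the factors
$1+\sqrt2\pm\sqrt5$ are both positive, so one of these two points lies between
the other and the origin. This proves the claims on $\Delta$. The eigenvalues of
$\sqrt2\,G_1-G_2$ are $(\sqrt2-\alpha)(1-\alpha+\beta)$. They vanish for
$\alpha=\sqrt2$ and are positive for $\alpha=-\sqrt2$.
\end{proof}

\subsubsection*{Rational points on the boundary.}

The eigenvalues of a Kronecker sum are the sums of the eigenvalues, so
$\varphi_1(u)=\lmax G(w)+\|u\|$. Since $0\in\Delta$, we have $\lmax G(w)\ge0$.
Together with Lemma~\ref{lem:R} this gives
\begin{equation}\label{eq:chain}
\varphi_0(u)\le\|x\|\le\|u\|\le\varphi_1(u).
\end{equation}
Moreover, for a unit vector $u=(x,w)$,
\begin{equation}\label{eq:contact}
\varphi_0(u)=\varphi_1(u)\quad\Longleftrightarrow\quad w=0\text{ and }F(x)=0,
\end{equation}
and the common value is then $1$.

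Tensor products of eigenvectors of $T$, $H(u)$ and $R(x)$, with eigenvalues
$t$, $\lambda_1$ and $\lambda_0$, form an eigenbasis of $A(u)$. The
corresponding eigenvalues are
\begin{equation}\label{eq:eig}
t\lambda_1+(1-t)\lambda_0 .
\end{equation}
Since $0<t\le\tau<1$ and $\varphi_0\le\varphi_1$, we obtain
\begin{equation}\label{eq:support}
\lmax A(u)=\tau\varphi_1(u)+(1-\tau)\varphi_0(u).
\end{equation}
By Lemma~\ref{lem:range}(a), $W(A)$ is therefore the set of $b$ for which
$\Psi(b,\tau)$ holds.

\begin{lemma}\label{lem:boundary}
If $b=(\xi,\omega)$ is a rational point on the boundary of $W(A)$, then
$\|\xi\|=1$ and $F(\xi)=0$.
\end{lemma}

\begin{proof}
Substituting $b$ in the polynomials of $\Psi$ gives elements of $\Q[t]$ of
degree at most $\delta$. As $\tau$ has larger degree, each of them is either
the zero polynomial or non-zero at $\tau$. Their signs are thus constant near
$\tau$, and $\Psi(b,t)$ holds for some $t<\tau$.

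Choose a unit vector $u=(x,w)$ with $\langle u,b\rangle=\lmax A(u)$. By
\eqref{eq:support} and \eqref{eq:Psi},
\[
\tau\varphi_1(u)+(1-\tau)\varphi_0(u)=\langle u,b\rangle
\le t\varphi_1(u)+(1-t)\varphi_0(u),
\]
that is, $(\tau-t)(\varphi_1(u)-\varphi_0(u))\le0$. By \eqref{eq:chain} and
\eqref{eq:contact} we get $w=0$, $\|x\|=1$, $F(x)=0$ and
$\langle x,\xi\rangle=1$. On the other hand, $b\in W(A)$ implies
\[
\|\xi\|^2\le\lmax A(\xi,0)\le\varphi_1(\xi,0)=\|\xi\| ,
\]
so $\|\xi\|\le1$. Equality in the Cauchy--Schwarz inequality now gives $\xi=x$.
\end{proof}

\subsubsection*{The fibres above the zeros of $F$.}

Let $G'$ be the pair $(T\otimes G_1,T\otimes G_2)$.

\begin{lemma}\label{lem:fibre}
Let $\xi\in\Q^n$ satisfy $\|\xi\|=1$ and $F(\xi)=0$. There is a non-zero
rational matrix $J$ such that, for all $\omega\in\R^2$,
\[
\cS_A(\xi,\omega)=\{Y\otimes J:\ Y\in\cS_{G'}(\omega)\}.
\]
In particular, $(\xi,\omega)$ is exceptional for $A$ if and only if $\omega$ is
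exceptional for $G'$.
\end{lemma}

\begin{proof}
Put $\gamma=(1,\xi,0,0)\in\Q^{n+3}$, $e=e(\xi)$ and
\[
J=\frac{\gamma\gamma^T}{\|\gamma\|^2}\otimes\frac{ee^T}{\|e\|^2}.
\]
Both $H(\xi,0)$ and $R(\xi)$ have largest eigenvalue $1$, with eigenspaces
$\R^4\otimes\gamma$ and $\R e$. Since $0<t<1$ in \eqref{eq:eig}, the largest
eigenvalue of $A(\xi,0)$ is $1$, with eigenspace
$\R^{p-1}\otimes\R^4\otimes\gamma\otimes e$. We apply
Lemma~\ref{lem:range}(b) with $u=(\xi,0)$. It shows that every
$M\in\cS_A(\xi,\omega)$ has the form $Y\otimes J$, where $Y\succeq0$ has order
$4(p-1)$ and trace $1$.

For any such $Y$ and any $u=(x,w)$, use \eqref{eq:eRe} and
$\gamma^TB_{n+2}(u)\gamma=\langle x,\xi\rangle\|\gamma\|^2$ to get
\begin{align*}
\langle A(u),Y\otimes J\rangle
&=\langle T\otimes G(w),Y\rangle
+\langle x,\xi\rangle\langle T\otimes I_4,Y\rangle
+\langle x,\xi\rangle\langle (I-T)\otimes I_4,Y\rangle\\
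&=\langle G'(w),Y\rangle+\langle x,\xi\rangle .
\end{align*}
Hence $Y\otimes J\in\cS_A(\xi,\omega)$ if and only if
$Y\in\cS_{G'}(\omega)$. As $J$ is rational and non-zero, $Y\otimes J$ is
rational if and only if $Y$ is.
\end{proof}

\begin{lemma}\label{lem:origin}
The origin is exceptional for $G'$, and no other vector is.
\end{lemma}

\begin{proof}
Since $T\succ0$ and $\lmax G(w)\ge0$, we have $\lmax G'(w)=\tau\lmax G(w)$.
Thus $W(G')=\tau\Delta$, which contains the origin.

Let $Y\in\cS_{G'}(0)$. Then $Y$ is orthogonal to the positive semidefinite
matrix $T\otimes(\sqrt2\,G_1-G_2)$, so its columns lie in the kernel of that
matrix. By Lemma~\ref{lem:G} this means $(I\otimes U)\,Y=\sqrt2\,Y$. Since
$Y\neq0$ and $U$ is rational, $Y$ is not rational.

Now let $\omega\ne0$ be a rational point of $\tau\Delta$. It is not on the line
$\omega_2=\sqrt2\,\omega_1$. Each of the other two edges of $\Delta$ spans a
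line that misses the origin, and so has an equation $\ell=1$ with $\ell$ a
linear form over $\Q(\sqrt2,\sqrt5)$. We cannot have $\ell(\omega)=\tau$,
because $\tau$ has degree greater than $4$. So $\omega$ is interior to
$\tau\Delta$, and it is not exceptional by Lemma~\ref{lem:range}(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A$ be the output of {\sf BuildPencil}$(F)$. An exceptional vector
$(\xi,\omega)$ lies on the boundary of $W(A)$ by Lemma~\ref{lem:range}(c). By
Lemma~\ref{lem:boundary}, $\xi$ is a rational zero of $F$ of norm $1$. For each
such $\xi$, Lemmas~\ref{lem:fibre} and~\ref{lem:origin} show that
$(\xi,\omega)$ is exceptional if and only if $\omega=0$.
\end{proof}

\section{Decidability}\label{sec:decid}

The restriction to the unit sphere in Theorem~\ref{thm:main} costs at most five
unknowns.

\begin{lemma}\label{lem:sphere}
Given $P\in\Z[z_1,\ldots,z_l]$, one can compute an integer polynomial $F$ in
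$l+5$ variables which has a rational zero of norm $1$ if and only if $P$ has a
rational zero.
\end{lemma}

\begin{proof}
Take $k\ge\max(1,\deg P)$. In the variables
$z_1,\ldots,z_l,v,w_1,\ldots,w_4$, put
\[
F=(1-2v^2)^k\,P\Big(\frac{z}{1-2v^2}\Big).
\]
As $1-2v^2\ne0$ for rational $v$, a rational zero of $F$ gives one of $P$.
Conversely, let $P(a)=0$ with $a\in\Q^l$. Choose $v\in\Q$ so close to
$1/\sqrt2$ that $z=(1-2v^2)a$ satisfies $v^2+\|z\|^2<1$. Then write
$1-v^2-\|z\|^2=w_1^2+\cdots+w_4^2$ with rational $w_i$.
\end{proof}

Lemma~\ref{lem:sphere} and Theorem~\ref{thm:main} prove
Corollary~\ref{cor:main}(a).

\begin{remark}
The existence of an exceptional vector is semi-decidable: enumerate
$b\in\Q^r$, test real feasibility, and run the algorithm of \cite{SZ}. If $\Z$
is Diophantine in $\Q$, as stated in \cite{BB}, then Hilbert's tenth problem
over $\Q$ is complete among recursively enumerable problems. The same then
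holds for the existence of an exceptional vector, with $r$ part of the input.
\end{remark}

The next statement records what the algorithm of \cite{SZ} does yield for a
family. It settles all parameters outside the relative boundary of a computable
convex set.

\begin{proposition}\label{prop:pencil}
Let $\cS\subset\R^r\times\R^k$ be a convex set given by a quantifier-free
formula with integer coefficients, and let $\pi$ be the projection onto $\R^r$.
One can compute a convex semi-algebraic set $C\subset\pi(\cS)$ such that
\[
\relint(C)\cap\Q^r\ \subset\ \pi(\cS\cap\Q^{r+k})\ \subset\ C .
\]
For $r=1$, one can decide whether $\pi(\cS\cap\Q^{1+k})=\pi(\cS)\cap\Q$.
\end{proposition}

\begin{proof}
If $\cS$ has no rational point, take $C=\emptyset$. Otherwise we compute the
affine hull $L$ of $\cS\cap\Q^{r+k}$. Let $L'$ be the affine hull of the
rational points found so far, given by finitely many rational equations
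$\ell=0$. Apply \cite[Theorem~1.1]{SZ} to the convex sets
$\cS\cap\{\ell>0\}$ and $\cS\cap\{\ell<0\}$. Either we find a rational point
that increases $\dim L'$, or $L'=L$.

Put $C=\pi(\cS\cap L)$. The second inclusion is clear. The set
$\relint(\cS\cap L)$ is open in $L$, and its projection is $\relint C$
\cite[Theorem~6.6]{Roc}. For a rational $t\in\relint C$, the rational affine
space $L\cap\pi^{-1}(t)$ meets this open set, and so meets it in a rational
point.

For $r=1$, it remains to test whether $\pi(\cS)\setminus C$, a union of at most
two intervals, has a rational point, and to test the fibres above the rational
endpoints of $C$.
\end{proof}

\section{Rational sums of squares}\label{sec:sos}

\subsection{Finite-dimensional algebras}

Let $A=(A_1,\ldots,A_r)$ be rational symmetric matrices of order $m$. Let
$\cR_A$ be the quotient of $\Q[y_1,\ldots,y_m]$ by the ideal generated by all
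cubic monomials and by the quadratic forms $y^TMy$, with $M$ rational and
symmetric, such that $\tr M=\langle A_1,M\rangle=\cdots=\langle A_r,M\rangle=0$.
This is a local algebra with residue field $\Q$ and $\fm^3=0$. The map
\[
y^TMy\longmapsto(\tr M,\langle A_1,M\rangle,\ldots,\langle A_r,M\rangle)
\]
identifies $\fm^2$ with a subspace of $\Q^{r+1}$.

\begin{proposition}\label{prop:algebra}
The exceptional elements of $\cR_A$ are the elements $t\,(1,b)$ of $\fm^2$,
where $t\in\Q_{>0}$ and $b$ is exceptional for $A$.
\end{proposition}

\begin{proof}
Let $f\in\cR_A$ be an SOS in $\cR_A\otimes\R$. Its constant term $c$ is
non-negative. If $c>0$, write $f=c(1+\nu)$ with $\nu\in\fm$. Then
$f=c\,(1+\nu/2-\nu^2/8)^2$ is an SOS in $\cR_A$.

If $c=0$, each element squared in a decomposition of $f$ has constant term
zero, and its square depends only on its linear part. So for $K=\Q$ or $\R$,
the SOS over $K$ with constant term zero are the classes of the forms $y^TMy$
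with $M\succeq0$ over $K$. Such a class is either zero or equal to $t(1,b)$
with $t=\tr M>0$ and $M/t\in\cS_A(b)$. Finally, a vector of $\fm^2\otimes\R$
belongs to $\fm^2$ if and only if its coordinates are rational.
\end{proof}

Part (b) of Corollary~\ref{cor:main} follows from part (a) and
Proposition~\ref{prop:algebra}.

\subsection{Linear spaces of quartics}

Let $F$, $d$ and $\cM$ be as in Section~\ref{sec:description}. For
$(a,c)\in\Q^n\times\Q$, consider the following quadratic forms in
$e=(e_\mu)_{\mu\in\cM}$ and in $v=(v_0,\ldots,v_n)$:
\begin{align*}
q_{a,c}(e)&=\sum_{\deg\mu<d}\Big((c-\|a\|^2)\,e_\mu^2
+\sum_{i=1}^n(e_{x_i\mu}-a_ie_\mu)^2\Big)
+\Big(\sum_{\mu\in\cM}F_\mu e_\mu\Big)^2,\\
q'_{a,c}(v)&=(c-\|a\|^2)\,v_0^2+\sum_{i=1}^n(v_i-a_iv_0)^2 .
\end{align*}
The terms of degree two in $a$ cancel, so both forms depend affinely on
$(a,c)$.

Let $m_1,\ldots,m_6$ be the quadratic monomials in $y=(y_0,y_1,y_2)$. For
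$1\le j\le6$, let $e^{(j)}$ be the vector indexed by $\cM$ whose entry at the
monomial $1$ is $m_j$ and whose other entries are new variables. Let
$z=(z_1,\ldots,z_N)$ list all these new variables together with
$v_0,\ldots,v_n$. The number $N$ depends only on $n$ and $d$. With $\psi$ as in
Theorem~\ref{thm:sch}, define $\Phi_0,\ldots,\Phi_{n+1}\in\Z[y,z]$ by
\begin{equation}\label{eq:Phi}
\Phi_0+\sum_{i=1}^na_i\Phi_i+c\,\Phi_{n+1}
=\psi(y)+\sum_{j=1}^6q_{a,c}(e^{(j)})+q'_{a,c}(v).
\end{equation}
Give weight $1$ to the $y_i$ and weight $2$ to the $z_\nu$. Then every $\Phi_i$
is homogeneous of weight $4$.

\begin{lemma}\label{lem:quartic}
The $\Phi_i$ are linearly independent. The exceptional polynomials in their
$\Q$-span are the positive rational multiples of the polynomials
\eqref{eq:Phi} with $c=\|a\|^2$ and $F(a)=0$.
\end{lemma}

\begin{proof}
Let $\Phi=t\Phi_0+\sum a_i\Phi_i+c\,\Phi_{n+1}$ with rational $t,a,c$. Setting
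all variables other than $v$ to zero leaves
\[
c\,v_0^2-2\sum_{i=1}^na_iv_0v_i+t\sum_{i=1}^nv_i^2 .
\]
This proves independence. If $\Phi$ is an SOS over $\R$, this quadratic form is
positive semidefinite. So either $t=0$, $a=0$ and $c\ge0$, or $t>0$ and
$tc\ge\|a\|^2$. In the first case $\Phi$ is not exceptional, as $\Phi_{n+1}$ is
a sum of squares of monomials. In the second case we may scale to $t=1$.

Assume then that $t=1$ and $c\ge\|a\|^2$. By \eqref{eq:Phi}, $\Phi$ is an SOS
over $\R$. A real vector $e$ satisfies $q_{a,c}(e)=0$ if and only if
\[
e_\mu=e_1\mu(a)\ \text{ for all }\mu,\qquad (c-\|a\|^2)e_1=0,\qquad F(a)e_1=0 .
\]

\emph{Suppose that $c>\|a\|^2$ or $F(a)\ne0$.} Then $q_{a,c}$ is positive
definite. Hence $q_{a,c}-\varepsilon e_1^2$ is positive semidefinite for some
rational $\varepsilon>0$, and $\Phi$ is the sum of
$\psi+\varepsilon\sum m_j^2$ and of an SOS over $\Q$. The form
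$\psi+\varepsilon\sum m_j^2$ has a positive definite real Gram matrix, so it is
also an SOS over $\Q$. Thus $\Phi$ is not exceptional.

\emph{Suppose that $c=\|a\|^2$ and $F(a)=0$.} The substitution
$e^{(j)}_\mu=\mu(a)\,m_j$, $v=0$ is defined over $\Q$ and sends $\Phi$ to
$\psi$. By Theorem~\ref{thm:sch}, $\Phi$ is not an SOS over $\Q$.
\end{proof}

With one more variable $y_3$, the injective linear map
$\Phi(y,z)\mapsto\Phi(y,y_3z)$ produces quartic forms. Setting $y_3=1$ recovers
$\Phi$, so the image is an SOS over $\Q$, or over $\R$, exactly when $\Phi$ is.
This proves Theorem~\ref{thm:forms} for quartics.

\subsection{Linear spaces of ternary forms}

We now replace the variables $z_\nu$ by rational functions of $y$. Consider the
$8N$ linear forms $y_0+jy_1+j^2y_2$, $1\le j\le8N$. By the Vandermonde
determinant, no three of the corresponding lines are concurrent. Split them
into $N$ groups of eight. In the $\nu$-th group, let $h_\nu$ be the product of
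three of the forms and $k_\nu$ the product of the other five. Put
\[
h=h_1\cdots h_N,\qquad g_\nu=k_\nu\,h/h_\nu .
\]
For $\Phi\in\R[y,z]$ homogeneous of weight $4$, let
\[
\Phi^*=h^2\,\Phi(y,k_1/h_1,\ldots,k_N/h_N).
\]
This is a ternary form of degree $6N+4$, and it lies in the ideal
$(h,g_1,\ldots,g_N)$. It has integer coefficients if $\Phi$ has.

\begin{lemma}\label{lem:ternary}
The linear map $\Phi\mapsto\Phi^*$ is injective. For $K=\Q$ or $\R$ and
$\Phi\in K[y,z]$ homogeneous of weight $4$, the form $\Phi^*$ is an SOS over
$K$ if and only if $\Phi$ is.
\end{lemma}

\begin{proof}
\emph{Injectivity.} Write
$\Phi=Q(y)+\sum_\nu Q_\nu(y)z_\nu+\sum_{\nu\le\rho}c_{\nu\rho}z_\nu z_\rho$,
with $Q$ quartic and the $Q_\nu$ quadratic, and assume $\Phi^*=0$. After the
substitution $z_\nu=k_\nu/h_\nu$, only the term $c_{\nu\nu}z_\nu^2$ can have a
double pole along a line of $h_\nu$. Hence $c_{\nu\nu}=0$ for all $\nu$, and
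\[
hQ+\sum_\nu Q_\nu g_\nu
+\sum_{\nu<\rho}c_{\nu\rho}\,k_\nu k_\rho\frac{h}{h_\nu h_\rho}=0 .
\]
Evaluate at the intersection of a line of $h_\nu$ with a line of $h_\rho$. All
terms vanish, except possibly the one containing $c_{\nu\rho}$. The factor of
$c_{\nu\rho}$ does not vanish, since no third line passes through the point. So
$c_{\nu\rho}=0$. It follows that $h_\nu$ divides $Q_\nu g_\nu$. As $h_\nu$ is a
cubic coprime to $g_\nu$, we get $Q_\nu=0$, and then $Q=0$.

\emph{Sums of squares.} If $\Phi=\sum P_i^2$, then comparison of the parts of
lowest and highest weight shows that each $P_i$ is homogeneous of weight $2$.
So each $h\,P_i(y,k_1/h_1,\ldots,k_N/h_N)$ is a polynomial, and $\Phi^*$ is the
sum of their squares.

Conversely, let $\Phi^*=\sum p_i^2$ over $K$. Each $p_i$ is a form of degree
$3N+2=\deg g_\nu$. Fix $\nu$. The curves $h_\nu=0$ and $g_\nu=0$ meet in
$3(3N+2)$ distinct points, all of them rational. The forms $h$ and $g_\rho$
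with $\rho\ne\nu$ are multiples of $h_\nu$, so they vanish at these points too.
Hence $\Phi^*$ vanishes there, and so does every $p_i$.

We use Max Noether's theorem \cite[\S5.5]{Ful}: if two coprime ternary forms of
degrees $d_1,d_2$ have $d_1d_2$ distinct common zeros in $\mathbb P^2(\C)$,
then every form vanishing at these points lies in the ideal that they generate.
By comparing degrees, it gives $p_i\equiv c_{i\nu}g_\nu\pmod{h_\nu}$ for a
constant $c_{i\nu}$. This congruence amounts to a linear system over $K$, so we
may take $c_{i\nu}\in K$.

The form $p_i-\sum_\nu c_{i\nu}g_\nu$ is now divisible by every $h_\nu$. It
therefore equals $h\,r_i$ for a quadratic form $r_i\in K[y]$. Put
$P_i=r_i+\sum_\nu c_{i\nu}z_\nu$. Then $(\sum P_i^2)^*=\sum p_i^2=\Phi^*$, and
injectivity gives $\Phi=\sum P_i^2$.
\end{proof}

By Lemmas~\ref{lem:quartic} and~\ref{lem:ternary}, the ternary forms
$f_i=\Phi_i^*$ have the required properties. This completes the proof of
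Theorem~\ref{thm:forms}.

\begin{proof}[Proof of Corollary~\ref{cor:forms}]
Apply Theorem~\ref{thm:sun} to a set $\mathcal N$ that is recursively
enumerable but not recursive, and let $d$ be the degree of the polynomial $P$
obtained. For $j\in\mathbb N$, apply Theorem~\ref{thm:forms} to
$F=P(j,x_1,\ldots,x_{11})$, with $n=11$ and this $d$. We get ternary forms
$f_0,\ldots,f_{12}$ whose degree $D$ does not depend on $j$. By linear
independence, $f_0+\sum t_if_i$ with $t\in\Z^{12}$ is exceptional if and only
if $t=(a,\|a\|^2)$ for an integer zero $a$ of $F$. Such a $t$ exists if and
only if $j\in\mathcal N$, which proves undecidability.

A computable bound on the least $\|t\|$ would bound the least integer zero of
$F$ by a computable function of $j$. A finite search would then decide
$\mathcal N$, which is impossible. The argument for quartics is the same.
\end{proof}

\end{document}
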